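\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\fedavg}{\textsc{FedAvg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\dist}{\mathcal{D}}

\title{A Short Proof of the Sharp Lower Bounds\\for Federated Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Averaging (\fedavg) is the basic local method of Federated Learning.
The leading result of Yuan's dissertation, obtained with Glasgow and Ma, is a sharp
lower bound for \fedavg{} on smooth convex objectives, in a homogeneous and a
heterogeneous form. We prove both forms at full strength with one three-dimensional
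instance and one short argument that relies on no earlier lemma or lower bound.

The main step is to sort the trajectories of a round by the sign of their total
perturbation. Gradient noise of size $\sigma$ then acts like heterogeneity of size
$\sigma/\sqrt K$, where $K$ is the number of local steps, and the bias caused by
either one is bounded through a difference of two geometric sums.
\end{abstract}

\section{Introduction}

In Federated Learning, many clients train a shared model while communicating only
rarely. The standard method is Federated Averaging (\fedavg, or Local SGD)
\cite{McMahan17}, in which the clients run SGD separately and a server periodically
averages their models. For smooth convex objectives, upper bounds on its error were
obtained in \cite{Khaled20,Woodworth20a,Woodworth20b}. The first of the three
contributions of Yuan's dissertation \cite[Chapter~2]{Yuan22}, based on
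\cite{Glasgow22}, is a lower bound showing that these rates cannot be improved, up to
the choice of heterogeneity measure. We take this lower bound as the main theorem of
the dissertation. Its later chapters concern other algorithms and are not treated here.

The original proof has three independent parts. For the effect of noise, it estimates
the \emph{iterate bias} of SGD on a piecewise quadratic through Gaussian tail
integrals. That estimate requires the mean of the starting point to be near the
optimum, and the bias must then be accumulated over the rounds. The dissertation
sketches this part and refers to \cite{Glasgow22} for the details. For the effect of
heterogeneity, the proof uses a second construction, whose key inequality is checked in
one regime by expansion and in the other by five cases. For the statistical term, it
invokes the oracle lower bound of \cite{Nemirovski83}. This suggests a question:

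\emph{Can a single elementary calculation account for both noise and heterogeneity?}

We show that it can. Three observations are responsible.
\begin{enumerate}
\item On a piecewise quadratic, SGD lies below two linear recursions \emph{on every
sample path}. We may therefore choose between them after seeing the whole round.
Choosing by the sign of the total perturbation gives a linear inequality for the mean
that holds for any starting distribution and covers noise and heterogeneity together.
\item The curvature of the piecewise quadratic can be tuned to the target error. After
this tuning, the one linear inequality suffices even for step sizes at which SGD
forgets its starting point within a round.
\item If the run starts away from the optimum, the bias does not have to be
accumulated. It only has to keep the mean from crossing a fixed level, which is a
statement about one round.
\end{enumerate}
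The statistical term comes from a second-moment recursion on a quadratic coordinate
that the construction needs anyway.

\subsection{Additional Related Work}

The shape of our instance is due to Woodworth et al.\ \cite{Woodworth20a}. They combine
a flat quadratic, a steep quadratic and an asymmetric piecewise quadratic, all started
away from the optimum, and obtain a bound with a weaker dependence on $K$. The two
linear comparison processes are those of \cite{Glasgow22,Yuan22}, where they enter
through stochastic dominance. The recursion at which we arrive has the same form as the
exact recursion for the pair of heterogeneous quadratics studied in
\cite{Woodworth20b,Glasgow22}. Our contribution is the reduction of the stochastic
problem to that recursion, together with its short analysis.

Patel et al.\ \cite{Patel24} add a term $LB^2/R$ to the lower bound when heterogeneity is
controlled only at the optimum, taking the remaining terms from \cite{Glasgow22}.
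Patel et al.\ \cite{Patel26} obtain the heterogeneous term with two deterministic
clients whose objectives differ by a linear function. Our clients differ in the same
way, and the validity of that term under \emph{uniform} heterogeneity is their result.
Tovmasyan et al.\ \cite{Tovmasyan26} adapt the piecewise quadratic to a different
algorithm, SCAFFOLD. They use concavity of the expected local endpoint to handle its
control variates and, as we do, read the statistical term off a noisy quadratic.

\subsection{Notations}

We follow the notation of \cite{Yuan22}. There are $M$ clients, $R$ rounds and $K$ local
steps per round, and $[M]=\{1,\dots,M\}$. Client $m$ holds $\x_m^{(r,k)}$ after $k$
steps of round $r$, and the server holds $\x^{(r,0)}$ when that round begins. The same
superscripts apply to individual coordinates. Constants hidden in $O$ and $\Omega$ are
absolute. We use the conventions $\operatorname{sign}(0)=0$ and $0^0=1$.

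\section{Preliminaries}

The objective is
\[
F(\x)=\frac1M\sum_{m=1}^M F_m(\x),\qquad F_m(\x)=\E_{\xi\sim\dist_m}f(\x;\xi),
\]
and $\x^\star$ denotes its minimizer. With step size $\eta\ge0$, \fedavg{} performs the
updates
\[
\x_m^{(r,0)}=\x^{(r,0)},\qquad
\x_m^{(r,k+1)}=\x_m^{(r,k)}-\eta\nabla f\big(\x_m^{(r,k)};\xi_m^{(r,k)}\big),\qquad
\x^{(r+1,0)}=\frac1M\sum_{m=1}^M\x_m^{(r,K)},
\]
where the samples $\xi_m^{(r,k)}\sim\dist_m$ are independent.

\begin{assumption}[Convexity, smoothness and bounded variance]\label{asm:main}
Every $F_m$ is convex with $L$-Lipschitz gradient, and
$\E_{\xi\sim\dist_m}\|\nabla f(\x;\xi)-\nabla F_m(\x)\|_2^2\le\sigma^2$ for all $\x$ and $m$.
\end{assumption}

\begin{assumption}[Uniform heterogeneity]\label{asm:unif}
$\|\nabla F_m(\x)-\nabla F(\x)\|_2\le\zeta$ for all $\x$ and $m$.
\end{assumption}

\begin{assumption}[Heterogeneity at the optimum]\label{asm:star}
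$\frac1M\sum_{m=1}^M\|\nabla F_m(\x^\star)\|_2^2\le\zeta_*^2$.
\end{assumption}

An instance is \emph{homogeneous} if all the $\dist_m$ coincide. Since
$\nabla F(\x^\star)=0$, Assumption~\ref{asm:unif} implies Assumption~\ref{asm:star} with
$\zeta_*=\zeta$.

\section{Lower Bound of \fedavg}

In this section we state one theorem for both settings and deduce from it the two lower
bounds of \cite[Section~2.3]{Yuan22}. Define
\[
\nu:=\max\Big\{\zeta,\frac{\sigma}{\sqrt K}\Big\},\qquad
\Gamma(\nu):=\min\bigg\{\frac{\nu B}{\sqrt R},\
\frac{L^{1/3}\nu^{2/3}B^{4/3}}{R^{2/3}}\bigg\},
\]
and let the target error be
\begin{equation}\label{eq:eps}
\varepsilon:=\min\bigg\{LB^2,\
\max\Big\{\frac{LB^2}{2KR},\ \frac{\sigma B}{\sqrt{MKR}},\ \Gamma(\nu)\Big\}\bigg\}.
\end{equation}

\begin{theorem}[Lower bound for \fedavg]\label{thm:main}
Let $K\ge2$, $R\ge1$ and $M\ge1$ be integers, let $L,B>0$ and $\sigma,\zeta\ge0$, and
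suppose that $M\ge2$ if $\zeta>0$. There are an instance on $\mathbb R^3$ satisfying
Assumptions~\ref{asm:main} and~\ref{asm:unif} and a point $\x^{(0,0)}$ with
$\|\x^{(0,0)}-\x^\star\|_2<B$ such that, for every step size $\eta\ge0$,
\[
\E F(\x^{(R,0)})-F(\x^\star)\ \ge\ \frac{\varepsilon}{41472}.
\]
The instance is homogeneous when $\zeta=0$, and each sample loss $f(\cdot\,;\xi)$ is
itself convex and $L$-smooth.
\end{theorem}

\begin{corollary}[The lower bounds of \cite{Yuan22,Glasgow22}]\label{cor:source}
Let $K\ge2$, $R\ge1$, $M\ge2$, $L,B>0$ and $\sigma,\zeta_*\ge0$. There are an instance
satisfying Assumptions~\ref{asm:main} and~\ref{asm:star} and a point with
$\|\x^{(0,0)}-\x^\star\|_2<B$ such that, for every $\eta\ge0$,
\begin{equation}\label{eq:source}
\E F(\x^{(R,0)})-F(\x^\star)\ge
\Omega\bigg(\frac{LB^2}{KR}
+\min\Big\{LB^2,\ \frac{\sigma B}{\sqrt{MKR}}+T_\sigma+T_\zeta\Big\}\bigg),
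\end{equation}
where
\[
T_\sigma=\min\bigg\{\frac{\sigma B}{\sqrt{KR}},\
\frac{L^{1/3}\sigma^{2/3}B^{4/3}}{K^{1/3}R^{2/3}}\bigg\},\qquad
T_\zeta=\min\bigg\{\frac{\zeta_*^2}{L},\
\frac{L^{1/3}\zeta_*^{2/3}B^{4/3}}{R^{2/3}}\bigg\}.
\]
If $\zeta_*=0$, the instance is homogeneous and $M=1$ is also allowed.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\zeta=\zeta_*$. The function $\Gamma$ is
nondecreasing, so $T_\sigma=\Gamma(\sigma/\sqrt K)\le\Gamma(\nu)$. The geometric mean of
the two entries of $T_\zeta$, with weights $\frac14$ and $\frac34$, equals
$\zeta_*B/\sqrt R$. Hence $T_\zeta\le\Gamma(\zeta_*)\le\Gamma(\nu)$. The expression
inside $\Omega$ in \eqref{eq:source} is therefore at most $2\varepsilon+3\varepsilon$.
\end{proof}

\begin{remark}
Under Assumption~\ref{asm:unif}, the known upper rates are
$O\big(\frac{LB^2}{KR}+\frac{\sigma B}{\sqrt{MKR}}+\frac{L^{1/3}\nu^{2/3}B^{4/3}}{R^{2/3}}\big)$
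\cite{Woodworth20b}, $O\big(\frac{LB^2}{KR}+\frac{\nu B}{\sqrt R}\big)$ \cite{Patel26},
and the trivial $O(LB^2)$. The least of them is $O(\varepsilon)$. As in \cite{Yuan22},
this is a comparison of rates: the lower bound concerns the last iterate, whereas the
upper bounds may use other outputs. Theorem~\ref{thm:main} has $\zeta B/\sqrt R$ where
\cite{Yuan22,Patel26} have $\zeta^2/L$. This sharpening can also be obtained from their
bounds by using the smaller smoothness constant $\min\{L,\zeta\sqrt R/B\}$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Set
\[
\mu:=\frac{\varepsilon}{B^2},\qquad \lambda:=\frac14\min\{L,\mu R\},\qquad
\psi(z):=\begin{cases}z^2,&z\ge0,\\ \frac12z^2,&z<0.\end{cases}
\]
By \eqref{eq:eps} we have $0<\mu\le L$, and so $\mu/4\le\lambda\le L/4$. For
$\x=(u,y,z)$ and $\xi=(g,w)$, let
\begin{equation}\label{eq:f}
f(\x;\xi):=\frac\mu2u^2+\Big(\frac L2y^2-gy\Big)+\big(\lambda\psi(z)-wz\big).
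\end{equation}
Give the label $a_m=1$ to $\lfloor M/2\rfloor$ clients, the label $a_m=-1$ to another
$\lfloor M/2\rfloor$, and the label $a_m=0$ to the remaining client if $M$ is odd. Under
$\dist_m$, the variables $g$ and $w$ are independent, with
\[
g\sim\mathcal N(0,\sigma^2/2),\qquad w\sim\mathcal N(\zeta a_m,\sigma^2/2).
\]
Each $f(\cdot\,;\xi)$ is convex and $L$-smooth, the gradient variance is $\sigma^2$, and
$\nabla F_m-\nabla F=(0,0,-\zeta a_m)$. Thus Assumptions~\ref{asm:main}
and~\ref{asm:unif} hold, and the instance is homogeneous if $\zeta=0$. Moreover,
\[
F(\x)=\frac\mu2u^2+\frac L2y^2+\lambda\psi(z),\qquad \x^\star=\mathbf 0,\qquad F(\x^\star)=0.
\]
We start at $\x^{(0,0)}=-\frac B2(1,1,1)$, whose norm is less than $B$.

The coordinates evolve separately and the three terms of $F$ are nonnegative. It is
therefore enough that, for each $\eta$, one of them is large. The \textbf{first}
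coordinate penalizes small steps.

\begin{lemma}[Flat coordinate]\label{lem:flat}
If $0\le\eta\le\frac1{\mu KR}$, then $\frac\mu2(u^{(R,0)})^2\ge\frac1{128}\mu B^2$.
\end{lemma}

The \textbf{second} coordinate penalizes unstable steps and carries the noise that
survives averaging.

\begin{lemma}[Steep coordinate]\label{lem:steep}
For every $\eta\ge0$ we have
$\frac L2\E[(y^{(R,0)})^2]\ge\frac18\min\{LB^2,\eta\sigma^2/M\}$.
If $\eta\ge\frac2L$, then $\frac L2\E[(y^{(R,0)})^2]\ge\frac18LB^2$.
\end{lemma}

The \textbf{third} coordinate carries the bias, whether it comes from noise or from
heterogeneity.

\begin{lemma}[Biased coordinate]\label{lem:bias}
If $0<\eta\lambda\le\frac12$, then for every $r\ge0$,
\[
\E z^{(r,0)}\le-D,\qquad\text{where }
D:=\min\Big\{\frac B2,\ \frac{\nu}{72}\min\Big\{\eta K,\frac1\lambda\Big\}\Big\}.
\]
\end{lemma}

The lemmas are proved in Section~\ref{sec:deferred}. We first derive the theorem.

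\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\mathcal E:=\E F(\x^{(R,0)})$. If $\eta\le\frac1{\mu KR}$, then
$\mathcal E\ge\varepsilon/128$ by Lemma~\ref{lem:flat}. If $\eta\ge\frac2L$, then
$\mathcal E\ge\varepsilon/8$ by Lemma~\ref{lem:steep}. It remains to consider
\[
\frac1{\mu KR}<\eta<\frac2L .
\]
These inequalities force $\varepsilon=\mu B^2>\frac{LB^2}{2KR}$. By \eqref{eq:eps}, one of
the following two cases holds.

\smallskip\noindent\textbf{Case 1:} $\varepsilon\le\frac{\sigma B}{\sqrt{MKR}}$. Then
$\frac{\eta\sigma^2}{M}\ge\frac{\sigma^2B^2}{\varepsilon MKR}\ge\varepsilon$, and
Lemma~\ref{lem:steep} gives $\mathcal E\ge\varepsilon/8$.

\smallskip\noindent\textbf{Case 2:} $\varepsilon\le\Gamma(\nu)$. Lemma~\ref{lem:bias}
applies because $\lambda\le L/4$. Both $\eta K$ and $1/\lambda$ are at least $1/(\mu R)$.
Using $\psi(z)\ge z^2/2$ and Jensen's inequality, we get
\[
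\mathcal E\ge\frac\lambda2D^2\ge
\min\bigg\{\frac{\lambda B^2}8,\ \frac1{8\cdot72^2}\cdot\frac{4\lambda\nu^2}{(\mu R)^2}\bigg\}.
\]
The first entry is at least $\varepsilon/32$, since $\lambda\ge\mu/4$. For the second, the
definitions of $\lambda$ and $\mu$ and the inequality $\varepsilon\le\Gamma(\nu)$ give
\[
\frac{4\lambda\nu^2}{(\mu R)^2}
=\min\bigg\{\frac{L\nu^2B^4}{\varepsilon^2R^2},\ \frac{\nu^2B^2}{\varepsilon R}\bigg\}
\ge\varepsilon .
\]
Hence $\mathcal E\ge\varepsilon/(8\cdot72^2)=\varepsilon/41472$.
\end{proof}

\section{Deferred Proofs}\label{sec:deferred}

\subsection{Proof of Lemma~\ref{lem:bias}: Iterate Bias}

Put $h=\eta\lambda$, $p=1-h$ and $q=1-2h$. Then $\frac12\le p<1$ and $0\le q\le p^2$. Let
\[
P=\sum_{j=0}^{K-1}p^j,\qquad Q=\sum_{j=0}^{K-1}q^j .
\]
Fix a round $r$ and pick a client $m\in[M]$ uniformly at random, independently of all
samples. Let $z_0,\dots,z_K$ be its third coordinates during this round, and let
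$w_0,\dots,w_{K-1}$ be its samples of $w$. Then $z_0=z^{(r,0)}$ and
$\E z_K=\E z^{(r+1,0)}$. The vector $(w_0,\dots,w_{K-1})$ is independent of $z_0$. Its law
is invariant under permutations of the entries and, because the labels are balanced,
under negation.

\paragraph{Step 1: a linear inequality for the mean.}
Since $\psi'(z)=\max\{z,2z\}$, a local step reads
\[
z_{k+1}=\min\{pz_k,\,qz_k\}+\eta w_k .
\]
As $p,q\ge0$, induction on $k$ shows that on every sample path
\[
z_K\le Z_c:=c^Kz_0+\eta\sum_{j=0}^{K-1}c^jw_{K-1-j}\qquad\text{for both }c=p\text{ and }c=q .
\]
Let $\bar w=\frac1K\sum_kw_k$, $s=\operatorname{sign}(\bar w)$ and $\rho=\E|\bar w|$. Any
convex combination of the two upper bounds is an upper bound, even with random weights.
In particular,
\[
z_K\le\frac{1-s}2Z_p+\frac{1+s}2Z_q=\frac{Z_p+Z_q}2-\frac s2\,(Z_p-Z_q).
\]
Invariance under negation gives $\E w_k=\E s=0$, and independence then gives
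$\E[sz_0]=0$. Invariance under permutations gives $\E[sw_k]=\E[s\bar w]=\rho$ for every
$k$. Taking expectations, we obtain
\begin{equation}\label{eq:round}
\E z^{(r+1,0)}\le\frac{p^K+q^K}2\,\E z^{(r,0)}-\frac{\eta\rho}2\,(P-Q).
\end{equation}

\paragraph{Step 2: the size of the drift.}
We have $\bar w=\zeta a_m+G$, where $G\sim\mathcal N(0,\frac{\sigma^2}{2K})$. The two
summands are independent and have mean zero. Also $\E|a_m|\ge\frac23$ whenever $M\ge2$.
Conditioning on either summand and applying Jensen's inequality yields
\begin{equation}\label{eq:rho}
\rho\ge\max\{\zeta\,\E|a_m|,\ \E|G|\}
\ge\max\Big\{\frac{2\zeta}3,\ \frac{\sigma}{\sqrt{\pi K}}\Big\}\ge\frac\nu2 .
\end{equation}
Next, $0\le q\le p^2$ gives $Q\le\sum_{j<K}p^{2j}=P\,\frac{1+p^K}{1+p}$. Therefore
\begin{equation}\label{eq:PQ}
\frac{P-Q}{P}\ge\frac{p}{1+p}\big(1-p^{K-1}\big)
\ge\frac13\big(1-e^{-hK/2}\big)\ge\frac1{12}\min\{1,hK\}.
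\end{equation}
Here we used $p\ge\frac12$, $K-1\ge K/2$, and $1-e^{-t}\ge\frac12\min\{1,t\}$ for $t\ge0$.
By \eqref{eq:rho}, \eqref{eq:PQ} and the definition of $D$,
\begin{equation}\label{eq:drift}
\rho\,(P-Q)\ge\frac{\nu}{24}\min\{1,hK\}\,P\ge3\lambda DP .
\end{equation}

\paragraph{Step 3: the mean never rises above $-D$.}
Initially $z^{(0,0)}=-B/2\le-D$. Suppose that $\E z^{(r,0)}\le-D$. From $1-p^K=hP$ and
$1-q^K=2hQ\le2hP$, the nonnegative number $\frac12(p^K+q^K)$ is at least $1-\frac32hP$.
Thus \eqref{eq:round} and \eqref{eq:drift} give
\[
\E z^{(r+1,0)}\le-D+\frac32hPD-\frac32\eta\lambda DP=-D .
\]
The lemma follows by induction on $r$. \qed

\begin{remark}
The same calculation recovers the iterate-bias lower bound of \cite[Section~2.2]{Yuan22}.
Take $\zeta=0$ and $\lambda=L/4$, start SGD at $z_0=0$, and run $k\ge2$ steps with
$0<hk\le\frac12$. With $K=k$ we have $P\ge k/2$, so \eqref{eq:round}--\eqref{eq:PQ} give
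$\E z_k\le-\frac1{384}\eta^2k^{3/2}L\sigma$.
\end{remark}

\subsection{Proofs of Lemmas~\ref{lem:flat} and~\ref{lem:steep}: The Quadratic Coordinates}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
The first coordinate undergoes $KR\ge2$ steps of deterministic gradient descent. Hence
$|u^{(R,0)}|=\frac B2(1-\eta\mu)^{KR}\ge\frac B2\big(1-\frac1{KR}\big)^{KR}\ge\frac B8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steep}]
Let $V_t$ be the second moment of the client average of $y$ after $t$ local steps in
total. Communication leaves this average unchanged. A local step multiplies it by
$1-\eta L$ and adds independent centered noise of variance $\eta^2\sigma^2/(2M)$. Thus
\[
V_0=\frac{B^2}4,\qquad V_{t+1}=(1-\eta L)^2V_t+\frac{\eta^2\sigma^2}{2M}.
\]
If $\eta\ge2/L$, then $V_t$ is nondecreasing, which proves the second claim. For the
first, let $V_*=\min\{\frac{B^2}4,\frac{\eta\sigma^2}{4LM}\}$. Then $V_0\ge V_*$, and
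$V_t\ge V_*$ implies $V_{t+1}\ge(1-\eta L)^2V_*+2\eta LV_*\ge V_*$. Hence
$\frac L2V_{KR}\ge\frac L2V_*=\frac18\min\{LB^2,\eta\sigma^2/M\}$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{Glasgow22}
M.~Glasgow, H.~Yuan, and T.~Ma.
\newblock Sharp bounds for federated averaging (Local SGD) and continuous perspective.
\newblock In \emph{AISTATS}, 2022. arXiv:2111.03741.

\bibitem{Khaled20}
A.~Khaled, K.~Mishchenko, and P.~Richt\'arik.
\newblock Tighter theory for Local SGD on identical and heterogeneous data.
\newblock In \emph{AISTATS}, 2020. arXiv:1909.04746.

\bibitem{McMahan17}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas.
\newblock Communication-efficient learning of deep networks from decentralized data.
\newblock In \emph{AISTATS}, 2017.

\bibitem{Nemirovski83}
A.~S. Nemirovski and D.~B. Yudin.
\newblock \emph{Problem Complexity and Method Efficiency in Optimization}.
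\newblock Wiley, 1983.

\bibitem{Patel24}
K.~K. Patel, M.~Glasgow, A.~Zindari, L.~Wang, S.~U. Stich, Z.~Cheng, N.~Joshi, and N.~Srebro.
\newblock The limits and potentials of Local SGD for distributed heterogeneous learning
with intermittent communication.
\newblock In \emph{COLT}, 2024. arXiv:2405.11667.

\bibitem{Patel26}
K.~K. Patel, R.~Islamov, S.~U. Stich, A.~Lucchi, E.~Gorbunov, and L.~Wang.
\newblock What's in a smoothness constant? Tighter rates for Local SGD with bounded
second-order heterogeneity.
\newblock arXiv:2607.14731, 2026.

\bibitem{Tovmasyan26}
Z.~Tovmasyan, S.~Hanzely, E.~Shulgin, P.~Richt\'arik, and S.~U. Stich.
\newblock SCAFFOLD under Hessian similarity: Sharp convergence rates.
\newblock arXiv:2610.35663, 2026.

\bibitem{Woodworth20a}
B.~Woodworth, K.~K. Patel, S.~U. Stich, Z.~Dai, B.~Bullins, H.~B. McMahan, O.~Shamir, and N.~Srebro.
\newblock Is Local SGD better than minibatch SGD?
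\newblock In \emph{ICML}, 2020. arXiv:2002.07839.

\bibitem{Woodworth20b}
B.~Woodworth, K.~K. Patel, and N.~Srebro.
\newblock Minibatch vs Local SGD for heterogeneous distributed learning.
\newblock In \emph{NeurIPS}, 2020.

\bibitem{Yuan22}
H.~Yuan.
\newblock \emph{On Principled Local Optimization Methods for Federated Learning}.
\newblock PhD dissertation, Stanford University, 2022. arXiv:2401.13216.

\end{thebibliography}
\end{document}
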